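\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Rew}{\mathrm{Rew}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}{\mathbf{1}}

\title{On Menu Size in Truthful Single-Item Acquiring Mechanisms:\\ A Short Proof of the Unbounded Reward Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a collector who decides whether to acquire a single item, using its owner's report and an appraiser's noisy score. There are no payments, and the owner only wants the item to be acquired. Shan, Zhang, Zhang and Wang state that, in the worst case over instances, the Score-Only Mechanism secures no positive fraction of the reward of the best Two Menu Mechanism, and that the latter secures no positive fraction of the optimal reward. Their proof uses two numerical instances, and the second does not exhibit the claimed gap. We prove both statements by one short argument that needs no numerical computation. For every $k\ge1$, we give an instance with $k+2$ quality values in which no incentive-compatible mechanism with at most $k$ menus has positive expected reward, while a monotone incentive-compatible mechanism with $k+1$ menus does. The cases $k=1$ and $k=2$ yield the two statements.
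\end{abstract}

\section{Introduction}
A party who asks for approval usually knows more than the party who grants it. When money cannot change hands and the applicant wants approval whatever the facts are, a report is useful only if it can be set against independent evidence.

Shan, Zhang, Zhang and Wang \cite{SZZW} model this situation as the \emph{item-acquiring problem}. An owner knows the quality of her item, and a collector sees only a noisy score from an appraiser. The collector offers several rules, called menus, each of which turns the score into a probability of acquisition. The owner selects one through her report.

\emph{Peer review.} A conference might let an author choose between a moderate chance of acceptance under a low score cutoff and certain acceptance under a high one. Her choice reveals what she expects from the reviewers. The organizers would like to keep the list of choices short, and the question is how much this can cost them.

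The main single-item result of \cite{SZZW} (Theorem~6 there) is that a short list can cost essentially the whole reward. It compares the Score-Only Mechanism (SOM), the best Two Menu Mechanism (TMM) and the optimal mechanism (OM$_1$), and asserts that the approximation ratios of TMM to SOM and of OM$_1$ to TMM are both unbounded. This paper gives a short, self-contained proof.

\subsection{Our Contribution}
We use an instance with one bad quality and $k+1$ good ones. The bad owner can imitate any good owner, so each menu brings the collector at most one unit of gain, where the unit is the probability that the bad item is acquired. The prior is chosen so that the bad item costs $k$ units. Hence $k$ menus cannot make a profit. On the other hand, $k+1$ threshold menus can each bring almost a full unit. This is the entire proof of Theorem~\ref{thm:menus}.

Taking $k=1,2$ gives the theorem of \cite{SZZW}. The proof there uses two $4\times4$ decimal instances and reports the optimal mechanisms and their rewards without derivation. Our argument replaces the optimization over mechanisms by one inequality and one sum. It also separates every menu size from the next, and the ratios stay unbounded if both rewards are required to be positive (Theorem~\ref{thm:ratio}).

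A new proof is also needed for correctness. In the second instance of \cite{SZZW}, a Two Menu Mechanism attains the reward reported for OM$_1$, as we check in Section~\ref{sec:original}. We know of no other proof of the theorem.

\subsection{Related work}
The model and the three mechanisms are from \cite{SZZW}, which builds on Su's proposal to use authors' knowledge in peer review \cite{Su}. Our proofs use no result of either paper.

Hart and Nisan \cite{HN} introduce menu size as a complexity measure for selling several goods, and their work is the closest to ours in technique. They show that $m$ menu entries earn at most $m$ times the revenue of one, by accounting for each entry separately \cite[Proposition~3.1]{HN}. They also give an example with geometric probabilities in which all $m$ entries contribute equally \cite[Example~3.2]{HN}. The two halves of our proof are analogues of these two observations. In their setting, going from $k$ to $k+1$ entries multiplies revenue by at most $(k+1)/k$. In ours, the loss on the bad item cancels the contribution of $k$ menus, and the ratio becomes unbounded.

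Silva \cite{Silva} studies a decision maker who checks a biased agent's statements against a correlated signal. He shows that whether communication helps her depends on a weak affiliation condition, which concerns the step from one menu to several. Bates, Jordan, Sklar and Soloff \cite{BJSS} show that a list of contracts leaves an unqualified agent no profit exactly when the contracts are rescaled e-values. Our threshold menus follow the same principle, since all of them are worth the same to the bad owner.

\section{Single-item Mechanisms}
An \emph{instance} consists of finite sets $V,S\subset\mathbb{R}$ of qualities and scores, a prior $d$ on $V$, a stochastic matrix $R=[r(v,s)]$ and a quality bar $t$. An item of quality $v$ receives score $s$ with probability $r(v,s)$. A \emph{mechanism} is a matrix $X=[x(v,s)]$ with entries in $[0,1]$, where $x(v,s)$ is the probability of acquisition after report $v$ and score $s$. We write
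\[
u(v)=\sum_{s\in S}x(v,s)\,r(v,s),\qquad \Rew(X)=\sum_{v\in V}(v-t)\,d(v)\,u(v)
\]
for a truthful owner's probability of acquisition and the collector's expected reward.

The mechanism is \emph{incentive compatible} if $u(v)\ge\sum_s x(v',s)\,r(v,s)$ for all $v,v'\in V$. It is \emph{monotone} if every row is nondecreasing in $s$. The distinct rows of $X$ are its \emph{menus}, and their number is the \emph{menu size}. The following mechanisms are defined in \cite{SZZW}.

\medskip\noindent
{\bf The Score-Only Mechanism (SOM).} The report is ignored, and the item is acquired at score $s$ exactly when $\sum_v(v-t)d(v)r(v,s)\ge0$. A mechanism with a single menu $y$ is always incentive compatible and has reward $\sum_s y(s)\sum_v(v-t)d(v)r(v,s)$. So SOM is the best mechanism with one menu.

\medskip\noindent
{\bf Two Menu Mechanisms (TMM).} For scores $b_1\le b_2$ and $\alpha\in[0,1]$, the mechanism TMM$(b_1,b_2,\alpha)$ offers the rows $\alpha\ind[s\ge b_1]$ and $\ind[s\ge b_2]$. Each quality is assigned the row that gives it the higher probability of acquisition, with ties going to the second. The mechanism is incentive compatible and monotone. We write $\Rew(\mathrm{TMM})$ for the best reward in this class.

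\medskip\noindent
{\bf The Optimal Mechanisms (OM$_1$).} These maximize the reward among incentive-compatible monotone mechanisms. We write $\OPT_k$ for the best reward of an incentive-compatible monotone mechanism with at most $k$ menus.

\medskip
We first show that a positive reward can require any given number of menus.

\begin{theorem}\label{thm:menus}
For every $k\ge1$, there is an instance with $V=S=\{0,1,\dots,k+1\}$ in which
\begin{enumerate}
\item[(i)] every incentive-compatible mechanism with at most $k$ menus, monotone or not, has reward at most $0$;
\item[(ii)] some incentive-compatible monotone mechanism with $k+1$ menus has positive reward. For $k=1$, it is a Two Menu Mechanism.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n=k+1$ and $t=\frac12$, and fix $0<q<1/k$. Every quality $v\ge1$ is scored exactly, that is, $r(v,v)=1$. Quality $0$ receives score $s$ with probability $p_s$, where
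\[
p_s=(1-q)q^s\ \ (0\le s<n),\qquad p_n=q^n,\qquad\text{so that}\qquad \sum_{s\ge j}p_s=q^j .
\]
Set $d(0)=2ck$ and $d(v)=c\,p_v/(v-\frac12)$ for $v\ge1$, where $c>0$ makes the total equal to $1$. Then every mechanism satisfies
\begin{equation}\label{eq:reward}
\frac{\Rew(X)}{c}=\sum_{v=1}^{n}p_v\,x(v,v)\;-\;k\,u(0).
\end{equation}

(i) Group the terms of the sum in \eqref{eq:reward} by the menu $x(v,\cdot)$. The terms that belong to a menu $y$ add up to at most $\sum_s p_s\,y(s)$. This is the probability of acquisition that quality $0$ would get by choosing $y$, so it is at most $u(0)$ by incentive compatibility. There are at most $k$ groups, and hence $\Rew(X)\le0$.

(ii) Offer the monotone menus
\[
y_j(s)=q^{\,n-j}\,\ind[s\ge j],\qquad j=1,\dots,n.
\]
Quality $0$ gets $q^{n-j}q^j=q^n$ from each of them, and we assign it $y_n$. Quality $v\ge1$ gets $y_j(v)$, which is largest at $j=v$, and we assign it $y_v$. The mechanism is therefore incentive compatible, and \eqref{eq:reward} gives
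\[
\frac{\Rew(X)}{c}=\sum_{v=1}^{n}p_v\,q^{\,n-v}-kq^n=k(1-q)q^n+q^n-kq^n=q^n(1-kq)>0 .
\]
For $k=1$, this mechanism is TMM$(1,2,q)$.
\end{proof}

With $k=1$, SOM earns nothing while a Two Menu Mechanism has positive reward. With $k=2$, no Two Menu Mechanism has positive reward while OM$_1$ does. This proves Theorem~6 of \cite{SZZW} in the sense used there, where a ratio is unbounded if one mechanism has positive reward and the other earns nothing.

We illustrate the case $k=2$.

\begin{example}
Take $q=\frac13$. Then $V=S=\{0,1,2,3\}$, $t=\frac12$ and $d=\frac1{913}(810,90,10,3)$. The score matrix and the mechanism of part (ii) are
\[
R=\begin{bmatrix}
2/3&2/9&2/27&1/27\\
0&1&0&0\\
0&0&1&0\\
0&0&0&1
\end{bmatrix},\qquad
X=\begin{bmatrix}
0&0&0&1\\
0&1/9&1/9&1/9\\
0&0&1/3&1/3\\
0&0&0&1
\end{bmatrix}.
\]
The reward is $(-15+5+5+7.5)/913=5/1826$. No incentive-compatible mechanism with two menus has positive reward.
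\end{example}

Next, we show that the unboundedness does not depend on dividing by zero. It suffices to make the bad quality less likely.

\begin{theorem}\label{thm:ratio}
The approximation ratios of TMM to SOM and of OM$_1$ to TMM are unbounded, even over instances in which both rewards are positive. More precisely, for every $B>0$ and $k\ge1$, each of the following holds in some instance:
\begin{enumerate}
\item[(a)] $0<B\cdot\Rew(\mathrm{SOM})<\Rew(\mathrm{TMM})$;
\item[(b)] $0<B\cdot\Rew(\mathrm{TMM})<\Rew(\mathrm{OM}_1)$;
\item[(c)] $0<B\cdot\OPT_k<\OPT_{k+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Start from the instance of Theorem~\ref{thm:menus}, with $k=1$ for (a) and $k=2$ for (b). Let $\mathcal C$ be the weaker class in the comparison: the one-menu mechanisms in (a), the Two Menu Mechanisms in (b), and the incentive-compatible monotone mechanisms with at most $k$ menus in (c).

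Replace $d(0)=2ck$ by $d(0)=2c\lambda$ and renormalize $c$. The class $\mathcal C$ does not depend on the prior, so its best reward is $cF(\lambda)$, where
\[
F(\lambda)=\sup_{X\in\mathcal C}\Big(\sum_{v=1}^n p_v\,x(v,v)-\lambda\,u(0)\Big).
\]
The function $F$ is $1$-Lipschitz because $0\le u(0)\le1$. We have $F(0)\ge q$ because $\mathcal C$ contains the mechanism that always acquires, and $F(k)\le0$ by Theorem~\ref{thm:menus}(i). So for any $0<\varepsilon<q$ there is $\lambda\in(0,k)$ with $F(\lambda)=\varepsilon$. For this $\lambda$, the mechanism of Theorem~\ref{thm:menus}(ii) still earns at least $c\,q^n(1-kq)$. Choose $\varepsilon<q^n(1-kq)/B$.
\end{proof}

\begin{remark}
The instances of \cite{SZZW} have strictly positive score matrices, and Theorem~\ref{thm:ratio} holds under this requirement too. Each reward in the theorem is the supremum of
\[
\sum_v(v-t)\,d(v)\max_{y\in M}\sum_s y(s)\,r(v,s)
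\]
over a family of sets $M$ of rows, and the family does not depend on $R$. Mixing each row of $R$ with the uniform distribution, with weight $\delta$, changes this expression by at most $\delta\max_v|v-t|$. The strict inequalities therefore survive for small $\delta>0$. Since $q$ and $\delta$ can both be arbitrarily small, the appraiser's probability of error can also be arbitrarily small at every quality.
\end{remark}

Finally, \cite[Theorem~2]{SZZW} contrasts the unbounded ratios with a bound on the additive gap. That bound also has a short proof, along the lines of the standard comparison between a plug-in classifier and the Bayes rule \cite[Chapter~2]{DGL}. Below, expectations are over $(v,s)$ drawn with probability $d(v)r(v,s)$. A collector who knows $v$ earns $E[(v-t)^+]$.

\begin{proposition}
In every instance, $E[(v-t)^+]-\Rew(\mathrm{SOM})\le E|v-s|$.
\end{proposition}

\begin{proof}
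SOM earns at least as much as the single menu $\ind[s\ge t]$. The loss of that menu, $(v-t)^+-(v-t)\ind[s\ge t]$, is zero unless $t$ lies between $v$ and $s$. In that case it is at most $|v-t|\le|v-s|$. Take expectations.
\end{proof}

\section{The Original Numerical Instance}\label{sec:original}
This section is not needed for the proofs above. To separate OM$_1$ from TMM, the arXiv version of \cite{SZZW} takes $t=\frac12$, $V=S=\{0,\frac13,\frac23,1\}$, $d=(0.262,0.535,0.191,0.012)$ and
\[
R=\begin{bmatrix}
0.71&0.13&0.11&0.05\\
0.03&0.82&0.09&0.06\\
0.11&0.13&0.72&0.04\\
0.01&0.08&0.15&0.76
\end{bmatrix}.
\]
It reports a reward of $0.000503$ for OM$_1$ and of $0$ for TMM. However, TMM$(\frac23,1,0.4)$ gives $u=(0.064,\,0.06,\,0.304,\,0.76)$, so its reward is
\[
-\tfrac12(0.262)(0.064)-\tfrac16(0.535)(0.06)+\tfrac16(0.191)(0.304)+\tfrac12(0.012)(0.76)=0.000503\ldots,
\]
which is the value reported for OM$_1$. The middle qualities are also printed there as $0.33$ and $0.66$. With those values the same mechanism earns $0.00000924$, which is still positive.

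In fact, no instance with only two qualities above the bar can separate two menus from more. By \cite[Theorem~5]{SZZW}, some optimal mechanism has at most as many menus as there are qualities above the bar. Our instance for $k=2$ has three such qualities. In general, Theorem~\ref{thm:menus} shows that this bound on the menu size is tight for every number $k+1\ge2$ of qualities above the bar.

\section{Conclusion and Future Work}
In the single-item problem, both unbounded ratios follow from one count: each menu gains at most one unit, and the bad item costs $k$ units. The same count shows that, for every $k$, there are instances in which $k$ menus earn an arbitrarily small fraction of what $k+1$ menus earn.

In our instances quality $0$ sometimes outscores quality $1$, so the score distributions are not ordered by stochastic dominance. It would be interesting to know whether every menu size can still be separated from the next under such an ordering. Another direction is to find the corresponding count for an owner with several items.

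\end{document}
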